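\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{An Efficient Additive Approximation Scheme for Vector Partition in Fixed Dimension with Few Types of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An additive approximation scheme allocates indivisible goods with an error of only an $\ve$-fraction of a single good, however large the bundles are. When the number of agents is unbounded, the known schemes describe each good by one number. We give such a scheme for goods that are vectors of any fixed dimension, and agents that have a fixed number of distinct convex piecewise linear cost functions. Its running time is $2^{\mathrm{poly}(1/\ve)}$ times a polynomial in the input size. This yields additive schemes for vector scheduling in fixed dimension, and for max-min allocation and envy minimization with a fixed number of types of additive valuations. For the Nash social welfare we obtain the same error bound, in polynomial time for fixed $\ve$, if these valuations are nonnegative and normalized. Unless $\mathrm{P}=\mathrm{NP}$, normalization cannot be omitted, and the max-min result does not extend from few types to valuations of rank five. The main tool is a rounding theorem, proved by necklace splitting, that preserves the number of goods each agent takes from each class. Its error depends neither on the number of agents nor on the number of classes.
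\end{abstract}

\section{Introduction}

\subsection{Allocation with Few Types of Agents}

We consider the division of indivisible goods among many agents whose valuations fall into a few types. Our question is how close to the optimum, in absolute terms, a polynomial-time algorithm can get.

Let $\cala=\{1,\dots,n\}$ be the agents and $\calg=\{1,\dots,m\}$ the goods. An \emph{allocation} $\pi=(\pi_1,\dots,\pi_n)$ splits $\calg$ into $n$ possibly empty bundles. Agent $i$ has an additive valuation $v_i(S)=\sum_{j\in S}v_{ij}$ with rational $v_{ij}$, and we write $v_{\max}=\max_{i,j}|v_{ij}|$. The instance has \emph{$d$ types} if there are $d$ distinct valuations. Three standard criteria are the minimum value $\min_i v_i(\pi_i)$, the envy $\max_{i,i'}(v_i(\pi_{i'})-v_i(\pi_i))$, and, for nonnegative valuations, the Nash social welfare
\[
f(\pi)=\Bigl(\prod_{i\in\cala}v_i(\pi_i)\Bigr)^{1/n}.
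\]

With $d$ types, a good is a vector in $\R^d$ that lists its value to each type. The same model describes jobs that use $d$ resources. In \emph{vector scheduling}, nonnegative vectors are assigned to identical machines so as to minimize the largest load of any machine in any coordinate. We treat all these problems through the following one. A \emph{cost function} is a function $\R^d\to\R\cup\{+\infty\}$ that is a maximum of finitely many rational affine functions on a rational polyhedron, and is $+\infty$ elsewhere. The functions and the inequalities are listed explicitly.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textsc{Convex Vector Partition}\\
\textbf{Input:} A rational vector $a_j\in\R^d$ for each $j\in\calg$ and a cost function $\varphi_i$ for each $i\in\cala$.\\
\textbf{Output:} An allocation $\pi$ minimizing $\sum_{i}\varphi_i(a(\pi_i))$, where $a(S)=\sum_{j\in S}a_j$.}}
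\medskip

Unless stated otherwise, $\norm{\cdot}$ is the maximum norm. We put $a_{\max}=\max_j\norm{a_j}$, and we write $|I|$ for the input length and $\OPT$ for the optimal value of the problem under discussion.

\subsection{Our Contribution: Approximation Algorithm}

An error of one whole good can be achieved for makespan, minimum value and envy~\cite{LST,BD,LMMS}. For identical agents, Buchem, Rohwedder, Vredeveld and Wiese~\cite{BRVW} reduced it to an $\ve$-fraction of a good, and Inoue and Kobayashi~\cite{IK} obtained this error for the Nash social welfare. To our knowledge, no such result was known for an unbounded number of agents with two types of valuations, or with two resources. Our main theorem covers every fixed dimension.

\begin{theorem}\label{thm:main}
Consider an instance of \textsc{Convex Vector Partition} with $\kappa$ distinct cost functions, and let $0<\ve\le1/2$. There is a deterministic algorithm with running time
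\[
2^{\kappa^{O(1)}(d/\ve)^{O(d^3)}}\cdot|I|^{O(1)}
\]
that either correctly reports $\OPT=+\infty$, or returns an allocation $\pi$ and points $z_1,\dots,z_n\in\R^d$ with finite costs $\varphi_i(z_i)$ such that
\[
\sum_{i\in\cala}\varphi_i(z_i)\le\OPT
\qquad\text{and}\qquad
\norm{a(\pi_i)-z_i}\le\ve a_{\max}\quad\text{for all }i\in\cala.
\]
\end{theorem}

Suitable cost functions give the following guarantees. Valuations are \emph{normalized} if $v_i(\calg)$ is the same for all agents.

\begin{theorem}\label{thm:appl}
Fix $d$ and let $0<\ve\le1/2$. Each of the following can be computed in time $2^{(1/\ve)^{O(1)}}|I|^{O(1)}$, where the hidden constants depend only on $d$:
\begin{enumerate}
\item[(a)] for $d$ types of additive valuations, an allocation with minimum value at least $\OPT-\ve v_{\max}$;
\item[(b)] for $d$ types of additive valuations, an allocation with envy at most $\OPT+\ve v_{\max}$;
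\item[(c)] for vector scheduling in dimension $d$, a schedule with largest load at most $\OPT+\ve a_{\max}$;
\item[(d)] for $d$ types of nonnegative additive valuations, an allocation $\pi$ such that $\bigl(\prod_i(v_i(\pi_i)+\ve v_{\max})\bigr)^{1/n}$ is at least the optimal Nash social welfare.
\end{enumerate}
Moreover, the following can be computed in polynomial time for fixed $d$ and $\ve$:
\begin{enumerate}
\item[(e)] for $d$ types of normalized nonnegative additive valuations, an allocation $\pi$ with $f(\pi)\ge\OPT-\ve v_{\max}$.
\end{enumerate}
\end{theorem}

Values may have either sign in (a) and (b), so (a) includes makespan minimization on unrelated machines of $d$ types. By (b), whenever an envy-free allocation exists, we find an allocation with envy at most $\ve v_{\max}$. Identical valuations are normalized, so (e) extends the guarantee of~\cite{IK}.

In vector scheduling we have $a_{\max}\le\OPT$, so (c) is also a $(1+\ve)$-approximation. Even for that weaker goal, a doubly exponential dependence on $d$ is necessary under the Exponential Time Hypothesis~\cite{BOVZ}. The bound in Theorem~\ref{thm:main} is doubly exponential in a polynomial of $d$. Our next result shows that two natural strengthenings are impossible.

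\begin{theorem}\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves either of the following for nonnegative additive valuations:
\begin{enumerate}
\item[(a)] minimum value at least $\OPT-v_{\max}/7$, when the matrix $(v_{ij})$ has rank at most five;
\item[(b)] $f(\pi)\ge\OPT-Cv_{\max}$ for a constant $C$, when there are two types that need not be normalized.
\end{enumerate}
\end{theorem}

Part (a) also shows that the dependence on $\kappa$ in Theorem~\ref{thm:main} cannot be polynomial for $d=5$, unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Related Work: Additive PTAS}\label{sec:related}

The scheme of Buchem et al.~\cite{BRVW} handles positive numbers and $\kappa$ distinct target intervals in time $n^{\kappa+1}(m/\ve)^{O(1/\ve)}$. Jansen, Ohnesorge and Schumacher~\cite{JOS} recently achieved time $2^{2^{O(1/\ve)}}|I|^{O(1)}$ for identical machines, with extensions to related machines and to envy. These results concern $d=1$. Brinkop et al.~\cite{BCCJZ} give additive schemes for a fixed number of unrelated machines.

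Multiplicative schemes are known for vector scheduling~\cite{CK,BOVZ}, for machines of few types~\cite{BW,JM}, and for the Nash social welfare with few types~\cite{NE}. Their error $\ve\,\OPT$ grows with the bundles. They round each large item separately, which an additive scheme cannot afford.

We build on the relaxation introduced in~\cite{BRVW}. For $x\in\R^{\calg}$, write $x(S)=\sum_{j\in S}x_j$ and $a(x)=\sum_jx_ja_j$.

\begin{definition}
Let $\calg$ be partitioned into classes $G_1,\dots,G_K$. A \emph{slot solution} is a family of vectors $x_i\in[0,1]^{\calg}$, $i\in\cala$, such that $\sum_ix_{ij}=1$ for every good $j$ and every \emph{class count} $x_i(G_\ell)$ is an integer.
\end{definition}

We use four classical results.

\begin{itemize}
\item[(T1)] \emph{Hobby--Rice theorem}~\cite{HR}. For any $p$ integrable functions on an interval, some $\pm1$-valued step function with at most $p$ sign changes is orthogonal to all of them.
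\item[(T2)] \emph{Flatness theorem} (see~\cite[Section VII.8]{Bar}). If a convex body in $\R^p$ contains no integer point, then some nonzero integer linear function varies by at most $p^{5/2}$ on it.
\item[(T3)] \emph{Small supports}~\cite{ES}. A nonnegative integer combination of vectors in $\Z^D$ of norm at most $\Delta$ is also such a combination of at most $2D\log_2(4D\Delta)$ of them.
\item[(T4)] \emph{Optimization with oracles}~\cite{Len,GLS,Dad}. Let $P$ be a rational polytope whose vertices have polynomial encoding length. Separation and linear optimization over $P$ are polynomially equivalent. With an oracle for either, a point of $P$ can be written as a convex combination of vertices in polynomial time. A linear function can also be minimized over the points of $P$ that are integral in $p$ prescribed coordinates, using $2^{p^{O(1)}}$ times polynomially many steps and oracle calls.
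\end{itemize}

\subsection{Technical Highlights}

We group the goods into classes of diameter $\delta$, compute a slot solution, and round it. Both the computation and the rounding need new arguments when $d\ge2$.

The first issue is whether a good rounding exists. The local search of~\cite{BRVW} swaps a larger job for a smaller one, and so uses the order of the real line. Rounding each class separately does not suffice. There are about $\delta^{-d}$ classes, and errors of size $\delta$ with random signs add up to about $\delta^{1-d/2}$, which does not tend to zero for $d\ge 2$. We prove that the errors of the classes can be made to cancel for all agents at once, even when the vectors depend on the agent.

\begin{theorem}\label{thm:round}
Let $\norm{\cdot}$ be any norm on $\R^d$. Let $a_{ij}\in\R^d$ satisfy $\norm{a_{ij}-a_{ij'}}\le\delta$ for every agent $i$ and all goods $j,j'$ in the same class. For every slot solution $x$ there is an allocation $\pi$ such that, for all $i$ and $\ell$,
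\[
|\pi_i\cap G_\ell|=x_i(G_\ell)
\qquad\text{and}\qquad
\Bigl\lVert\sum_{j\in\pi_i}a_{ij}-\sum_{j\in\calg}x_{ij}a_{ij}\Bigr\rVert\le6(d+1)\delta .
\]
\end{theorem}

The proof removes one binary digit at a time, as is usual in discrepancy theory~\cite{LSV}. Each step is a necklace splitting problem, which we solve with (T1) in the manner of~\cite{AW}. We need the cuts to be spread evenly over the agents, and we show that general position forces this. Alishahi and Meunier~\cite{AM} proved a related statement for unweighted colored paths, with one vertex lost per color. The proof gives no efficient algorithm. We therefore fix all but a bounded number of goods per agent, and use Theorem~\ref{thm:round} to certify that a small integer program for the rest is feasible.

The second issue is that a slot solution has $nK$ integer variables. We would like to keep only their sums over groups of agents. Sufficiently large dilates of a lattice polytope have the integer decomposition property~\cite{BGT}, which suggests taking convex hulls within residue classes. That idea is not ours; see~\cite{JOS} and its references for recent fixed-parameter algorithms for integer cones. Here the decomposition must also respect $m$ continuous coordinates, and we prove such a version using (T2). To avoid enumerating all residue classes, we set a few goods of each bundle aside, so that only the residue zero occurs.

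Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} proves Theorems~\ref{thm:round} and~\ref{thm:main}, and Section~\ref{sec:cons} proves Theorems~\ref{thm:appl} and~\ref{thm:hard}.

\section{Description of the Algorithm}\label{sec:alg}

After a preprocessing step, the procedure \textsc{Relaxation} computes a slot solution, and the procedure \textsc{Rounding} turns it into an allocation. We assume that $1/\ve$ is an integer and aim at an error of $8\ve a_{\max}$.

\subsection{Preprocessing}\label{sec:pre}

The case $a_{\max}=0$ is trivial, so we scale the instance to have $a_{\max}=1$. For a positive integer $N$, round all coordinates of all $a_j$ down to multiples of $1/N$. The goods with the same rounded vector form an \emph{$N$-cell} $F$, and we denote that vector by $a_F$. There are $(2N+1)^d$ cells, some possibly empty. Define
\begin{align*}
N_0&=6(d+1)/\ve, & K&=(2N_0+1)^d, & M&=3K^4,\\
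B_1&=KM, & N_1&=B_1N_0, & K_1&=(2N_1+1)^d,\\
B_2&=K_1+K+2d, & N_2&=B_2/\ve, & K_2&=(2N_2+1)^d.
\end{align*}
Then $K=(d/\ve)^{O(d)}$, $K_1=(d/\ve)^{O(d^2)}$ and $K_2=(d/\ve)^{O(d^3)}$. The classes $G_1,\dots,G_K$ are the $N_0$-cells. The $N_1$-cells are called \emph{fine cells}, and each lies within one class.

We use the following operation twice. Suppose that $r\in[0,1]^{\calg}$ and numbers $c_i(F)\ge0$ satisfy $\sum_ic_i(F)=r(F)$ for every fine cell $F$. To \emph{share $r$ according to $c$}, give agent $i$ the amount $c_i(F)r_j/r(F)$ of each good $j\in F$, or nothing if $r(F)=0$. This distributes exactly $r$, and agent $i$ receives a total of $c_i(F)$ from $F$.

\subsection{Computing a Slot Solution}\label{sec:relax}

The next lemma lets us split one agent off from a group.

\begin{lemma}\label{lem:split}
Let $y^1,\dots,y^S\in M\Z^K$ have weights $\lambda_s\ge0$ with $\sum_s\lambda_s\ge2$. Then there is a vector $\lambda'$ with $0\le\lambda'\le\lambda$, $\sum_s\lambda'_s=1$ and $\sum_s\lambda'_sy^s\in\Z^K$.
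\end{lemma}

\begin{proof}
The weight of an affine subspace is the total weight of the points in it. Choose an affine subspace $L$ of smallest dimension $p$ subject to having weight at least $1+p/K$. It exists because $\R^K$ qualifies. If $p=0$, take one unit of weight from the point $L$.

Let $p\ge1$ and $\theta=p/K\le1$. Discard the points outside $L$, and scale the remaining weights down to have sum $1+\theta$. By minimality, each hyperplane of $L$ has weight less than $1+\theta-1/K$. In particular the points span $L$, so $L\cap\Z^K$ is an affine lattice of rank $p$. Consider the polytope
\[
Q=\Bigl\{\sum_s\lambda'_sy^s \Bigm| 0\le\lambda'\le\lambda,\ \sum_s\lambda'_s=1\Bigr\}\subseteq L .
\]

Let $\psi$ be a nonconstant affine function on $L$. Lay out the weights along $[0,1+\theta]$ in increasing order of $\psi(y^s)$, and let $g(\tau)$ be the value of $\psi$ at position $\tau$. Then
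\[
\max_Q\psi-\min_Q\psi=\int_\theta^{1+\theta}g-\int_0^1g=\int_0^\theta\bigl(g(1+\theta-\tau)-g(\tau)\bigr)\,d\tau .
\]
The last integrand is nonnegative. It is positive for $\tau<1/(2K)$, since otherwise a level set of $\psi$ would have weight at least $1+\theta-1/K$. Thus $Q$ has full dimension in $L$.

Now suppose that $\psi$ is integral on $L\cap\Z^K$. As $y^s+(y^{s'}-y^s)/M$ lies in this lattice, all differences $\psi(y^{s'})-\psi(y^s)$ are multiples of $M$. Hence $\psi$ varies on $Q$ by at least $M/(2K)>K^{5/2}$. By (T2), $Q$ contains an integer point.
\end{proof}

A \emph{pattern} is a pair $g=(\varphi_g,c_g)$. Here $\varphi_g$ is one of the cost functions, and $c_g$ assigns nonnegative integers with sum at most $B_1$ to the fine cells. It describes the goods that an agent sets aside. Put $h(c)=\sum_Fc(F)a_F$, and note that $h(c_g)$ takes at most $(2B_1N_1+1)^d$ values. Let
\[
D=K_1+\kappa(2B_1N_1+1)^d,\qquad \Gamma=\lceil2D\log_2(4DB_1)\rceil .
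\]
Let $U$ be a number of polynomial length that bounds all finite costs on $[-m,m]^d$ from above. Define the polytope $P_g$ as the convex hull of all $(x,z,t)\in[0,1]^{\calg}\times\R^d\times\R$ with
\begin{align}
&x(G_\ell)\in M\Z\quad\text{for all }\ell,\label{eq:mod}\\
&\norm{a(x)+h(c_g)-z}\le\ve,\qquad\varphi_g(z)\le t\le U.\label{eq:conv}
\end{align}
All points of $P_g$ satisfy the convex conditions~\eqref{eq:conv}, and its vertices satisfy~\eqref{eq:mod}. We ignore patterns with $P_g=\emptyset$.

Following the support-guessing technique of Jansen~\cite{Jan}, we try every set $\mathcal S$ of at most $\Gamma$ patterns and solve the program
\begin{equation}\label{eq:milp}
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{g\in\mathcal S}T_g\\
\text{subject to}\quad&(X_g,Z_g,T_g)\in n_gP_g,\quad n_g\in\Z_{\ge0},\quad X_g(G_\ell)\in\Z&&\text{for all }g\in\mathcal S\text{ and }\ell,\\
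&\textstyle\sum_{g:\varphi_g=\varphi}n_g=|\{i\mid\varphi_i=\varphi\}|&&\text{for each cost function }\varphi,\\
&r=\mathbf 1-\textstyle\sum_gX_g\ge0,\quad r(F)=\sum_gn_gc_g(F)&&\text{for each fine cell }F.
\end{aligned}
\end{equation}

We \emph{decompose} a solution as follows. Assign to each pattern $g$ exactly $n_g$ agents with cost function $\varphi_g$. If $n_g>0$, write $(X_g,Z_g,T_g)$ as a nonnegative combination of vertices of $P_g$ with total weight $n_g$. Apply Lemma~\ref{lem:split} to the class counts of these vertices, subtract $\lambda'$ from the weights, and repeat until one unit of weight remains. This last unit also has integral class counts, because $X_g$ does. Thus $(X_g,Z_g,T_g)$ is a sum of $n_g$ points $(\bar x_i,z_i,t_i)\in P_g$ with integral class counts, one for each agent assigned to $g$.

\begin{algorithm}[H]
\caption{\textsc{Relaxation}}
\begin{algorithmic}[1]
\State Solve~\eqref{eq:milp} for every set of at most $\Gamma$ patterns.
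\State If all these programs are infeasible, report $\OPT=+\infty$ and stop.
\State Decompose a solution of least value into points $(\bar x_i,z_i,t_i)$.
\State Put $c_i=c_g$ for each agent $i$ assigned to $g$, and share $r$ according to $c$.
\State Let $x_i$ be $\bar x_i$ plus the share of agent $i$.
\State \Return $x$ and $z_1,\dots,z_n$
\end{algorithmic}
\end{algorithm}

\subsection{Rounding a Slot Solution}\label{sec:rounding}

We first assign most of the goods for good. The proof begins with a vertex argument in the style of~\cite{LST}.

\begin{lemma}\label{lem:reduce}
Given a slot solution $x$, we can compute a slot solution $\hat x$ and a set $R\subseteq\calg$ such that $\hat x$ is integral outside $R$ and, for every agent $i$,
\[
\hat x_i(R)\le B_2\qquad\text{and}\qquad\norm{a(\hat x_i)-a(x_i)}\le\ve .
\]
The time is polynomial in $|I|$, $K_1$ and the length of $x$.
\end{lemma}

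\begin{proof}
Replace $x$ by a vertex of the polytope of fractional allocations with the same values $x_i(G_\ell)$ and $a(x_i)$. Apart from nonnegativity, this polytope has one equation per good and $K+d$ equations per agent. The columns of the positive variables are linearly independent. Hence these variables can be matched to distinct equations in which they occur. If $x_{ij}$ is matched to the equation of good $j$, call $i$ the \emph{owner} of $j$. Give the other goods arbitrary owners, and let $O_i$ be the set owned by $i$. Then $x_i(\calg\setminus O_i)\le K+d$.

For each $i$, choose a vertex $x'_i$ of the polytope of vectors in $[0,1]^{O_i}$ that have the same sum on each fine cell, and the same image under $a$, as the restriction of $x_i$ to $O_i$. It has at most $K_1+d$ fractional entries. Put
\[
r=\mathbf 1-\sum_ix'_i,\qquad R=\{j\mid r_j>0\},\qquad c_i(F)=x_i(F\setminus O_i).
\]
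Then $r(F)=|F|-\sum_ix_i(F\cap O_i)=\sum_ic_i(F)$. Share $r$ according to $c$, and let $\hat x_i$ be $x'_i$ plus the share of $i$.

The class counts are unchanged, and each good outside $R$ belongs entirely to its owner. Moreover $\hat x_i(R)\le(K_1+d)+(K+d)=B_2$. Finally, the vector of agent $i$ changes only because a total amount of at most $K+d\le B_1$ moves within fine cells. The change is therefore at most $B_1/N_1\le\ve$.
\end{proof}

It remains to allocate $R$. Let $b_i=\sum_{j\in R}\hat x_{ij}a_j$, and round its coordinates down to multiples of $\ve$ to obtain the \emph{target} $\tau_i$. Since $\norm{b_i}\le B_2$, there are at most $K_2$ distinct targets. A \emph{configuration} for a target $\tau$ assigns nonnegative integers $c(F)$ to the $N_2$-cells so that
\[
\sum_Fc(F)\le B_2\qquad\text{and}\qquad\Bigl\lVert\sum_Fc(F)a_F-\tau\Bigr\rVert\le3\ve .
\]
We look for nonnegative integers $\xi_{\tau,c}$, one for each target and each configuration for it, with
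\begin{equation}\label{eq:ilp}
\sum_c\xi_{\tau,c}=|\{i\mid\tau_i=\tau\}|\quad\text{for all }\tau,
\qquad
\sum_{\tau,c}\xi_{\tau,c}\,c(F)=|F\cap R|\quad\text{for all $N_2$-cells }F .
\end{equation}
Lemma~\ref{lem:rounding} will show that they always exist.

\begin{algorithm}[H]
\caption{\textsc{Rounding}}
\begin{algorithmic}[1]
\State Compute $\hat x$ and $R$ from the slot solution $x$ by Lemma~\ref{lem:reduce}.
\State Allocate the goods outside $R$ as in $\hat x$.
\State Solve~\eqref{eq:ilp}, and assign configuration $c$ to $\xi_{\tau,c}$ agents with target $\tau$.
\State Give each agent with configuration $c$ any $c(F)$ unallocated goods from each $F\cap R$.
\State \Return the resulting allocation $\pi$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:time}
\textsc{Relaxation} followed by \textsc{Rounding} runs in time $2^{\kappa^{O(1)}(d/\ve)^{O(d^3)}}|I|^{O(1)}$.
\end{proposition}

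\begin{proof}
There are at most $\kappa(B_1+1)^{K_1}$ patterns, so there are $2^{\Gamma^{O(1)}}$ sets $\mathcal S$. Each vertex of $P_g$ is a vertex of an explicit polytope obtained by fixing the class counts, and so has polynomial length. Linear optimization over $P_g$ is a mixed integer program with $K$ integer variables. By (T4), this gives a separation oracle for the polytope
\[
\{(w,\nu)\mid 0\le\nu\le n,\ w\in\nu P_g\}=\operatorname{conv}\bigl(\{0\}\cup(nP_g\times\{n\})\bigr),
\]
and hence for the continuous relaxation of~\eqref{eq:milp}. That program has at most $\Gamma(K+1)$ integer variables, so (T4) solves it in time $2^{\Gamma^{O(1)}}|I|^{O(1)}$.

Each use of Lemma~\ref{lem:split} is an explicit mixed integer program with $K$ integer variables. Once its integer point is found, we take $\lambda'$ to be a vertex of the remaining linear program. Each step then multiplies the common denominator of the weights by a subdeterminant of one fixed integer matrix. All lengths therefore stay polynomial over the at most $n$ steps.

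System~\eqref{eq:ilp} has at most $2K_2$ rows, at most $K_2(B_2+1)^{K_2}$ columns, and coefficients at most $B_2$. We enumerate the supports allowed by (T3) and apply (T4) to each. This takes time $2^{K_2^{O(1)}}|I|^{O(1)}$.
\end{proof}

\section{Analysis of Approximation Performance}\label{sec:analysis}

We first analyze \textsc{Relaxation}. We then prove Theorem~\ref{thm:round} and use it to analyze \textsc{Rounding}.

\subsection{Approximation Performance of \textsc{Relaxation}}

\begin{lemma}\label{lem:relax}
If \textsc{Relaxation} reports $\OPT=+\infty$, the report is correct. Otherwise it returns a slot solution $x$ and points $z_i$ of finite cost with $\sum_i\varphi_i(z_i)\le\OPT$ and $\norm{a(x_i)-z_i}\le2\ve$ for all $i$.
\end{lemma}

\begin{proof}
Suppose that $\OPT$ is finite, and let $\pi^*$ be optimal. We show that one of the programs~\eqref{eq:milp} has a solution of value $\OPT$. Choose $H_i\subseteq\pi^*_i$ with fewer than $M$ goods from each class, so that all class counts of $\pi^*_i\setminus H_i$ are multiples of $M$. Then $|H_i|\le B_1$. Put $c^*_i(F)=|H_i\cap F|$ for each fine cell $F$. We have
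\begin{equation}\label{eq:head}
\norm{a(H_i)-h(c^*_i)}\le B_1/N_1\le\ve .
\end{equation}

Append to $c^*_i$ the unit vector indexed by the pair $(\varphi_i,h(c^*_i))$. This gives a vector in $\Z^D$ of norm at most $B_1$. Apply (T3) to the sum of these $n$ vectors. In the new combination, each pair occurs as often as before. Thus we obtain patterns $(\varphi_i,c'_i)$, at most $\Gamma$ of them distinct, with
\[
h(c'_i)=h(c^*_i)\quad\text{for all }i,\qquad\sum_ic'_i=\sum_ic^*_i .
\]
By~\eqref{eq:head}, the point $\bigl(\mathbf 1_{\pi^*_i\setminus H_i},\,a(\pi^*_i),\,\varphi_i(a(\pi^*_i))\bigr)$ lies in $P_g$ for $g=(\varphi_i,c'_i)$. Sum these points over the agents of each pattern. The result is a solution of~\eqref{eq:milp} of value $\OPT$, in which $r$ is the indicator vector of $\bigcup_iH_i$.

Now consider the output. Both $\bar x_i$ and the share of $i$ have integral class counts, and $\sum_ix_i=\sum_gX_g+r=\mathbf 1$. Hence $x$ is a slot solution. The image under $a$ of the share of $i$ is within $B_1/N_1\le\ve$ of $h(c_i)$. By~\eqref{eq:conv}, we get $\norm{a(x_i)-z_i}\le2\ve$ and $\sum_i\varphi_i(z_i)\le\sum_it_i=\sum_gT_g\le\OPT$.
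\end{proof}

\subsection{Existence of a Good Rounding}

We need a form of necklace splitting in which no agent bears more than its share of the cuts.

\begin{lemma}\label{lem:necklace}
Suppose that each of the beads $1,\dots,N$ belongs to one agent and carries a vector $w_h\in\R^p$. Then there are $s\in[-1,1]^N$ and a set $Z$ of beads such that
\begin{enumerate}
\item[(i)] $Z$ contains at most $p$ beads of each agent;
\item[(ii)] for each agent, the sum of $s_hw_h$ over its beads is zero;
\item[(iii)] $s_h\in\{-1,1\}$ for $h\notin Z$, and $s_h=s_{h+1}$ whenever $h,h+1\notin Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
By appending beads with zero vectors, we may assume that every agent has at least $p$ beads. Call the vectors \emph{generic} if the following holds for every agent and every set $Y$ of fewer than $p$ of its beads: no sum $\sum\pm w_h$ over all its beads outside $Y$ lies in the span of $\{w_h\mid h\in Y\}$. The span is a proper subspace and the sum has at least one term. Hence each of these finitely many conditions fails only on a null set.

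Assume first that the vectors are generic. Represent bead $h$ by the interval $[h-1,h]$. For each agent and each coordinate, take the function that equals this coordinate of $w_h$ on each bead $h$ of the agent and vanishes elsewhere. Apply (T1) to these $np$ functions, and let $s_h$ be the integral of the resulting step function over bead $h$. Then (ii) holds.

Let $Z=\{h\mid |s_h|<1\}$. By (ii) and genericity, $Z$ contains at least $p$ beads of every agent. Each bead in $Z$ has a sign change in its interior, and there are at most $np$ sign changes. So $Z$ contains exactly $p$ beads of every agent, and no sign change occurs anywhere else. This proves (i) and (iii).

In general, approximate the vectors by generic ones. Pass to a subsequence on which $Z$ is constant and $s$ converges. The limit satisfies (i)--(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Choose a good $j_\ell$ in each nonempty class, and put $w_{ij}=a_{ij}-a_{ij_\ell}$ for $j\in G_\ell$. Then $\norm{w_{ij}}\le\delta$. The final allocation will have the same class counts as $x$, so it suffices to bound the total change of $W_i=\sum_jx_{ij}w_{ij}$ as we modify $x$.

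\medskip\noindent\emph{Step 1: reduction to a forest.}
Replace $x$ by a vertex of the polytope of fractional allocations with the same class counts and the same $W_i$. Form a bipartite graph whose nodes are the goods and the \emph{slots} $(i,\ell)$. Each positive variable $x_{ij}$ with $j\in G_\ell$ is an edge between $j$ and $(i,\ell)$. We say that this edge belongs to agent $i$.

The equations of the polytope consist of the incidence rows of this graph and $d$ further rows per agent. The columns of the edges are linearly independent, so some choice of rows makes them a nonsingular square matrix. Apply the Laplace expansion to these groups of rows. It partitions the edges into sets $E_0,E_1,\dots,E_n$, where $E_0$ is independent in the incidence rows and $E_i$ is independent in the $d$ rows of agent $i$. Since the graph is bipartite, $E_0$ is a forest. The set $E_i$ has at most $d$ edges, all belonging to $i$.

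Detach each edge of $E_i$ from its slot, and attach it to a new slot of agent $i$ used by this edge alone. The graph is now a forest. Give each old slot $\sigma=(i,\ell)$ the quota $q_\sigma=x_i(G_\ell)$, and give each new slot the quota $0$. The quotas stay fixed from now on. Let $x(\sigma)$ be the sum of the current values of the edges at $\sigma$, and define
\[
V_i=\sum_{\text{slots $\sigma$ of }i}|x(\sigma)-q_\sigma| .
\]
At present $V_i\le2d$. Perturb the edge values by at most $1$ in total, so that they become nonnegative dyadic rationals and still sum to $1$ at each good. Then $V_i\le2d+1$, and $W_i$ has changed by at most $\delta$.

\medskip\noindent\emph{Step 2: removing one binary digit.}
Suppose that all edge values are multiples of $u=2^{-b}$ with $b\ge1$. We make them multiples of $2u$, keeping the sum at each good equal to $1$, so that
\begin{equation}\label{eq:step}
\text{$W_i$ changes by at most $2(d+1)u\delta$ and $V_i$ increases by at most $2(d+1)u$.}
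\end{equation}

Call an edge \emph{odd} if its value is an odd multiple of $u$. At every node, pair up the incident odd edges, leaving at most one unpaired. None is left at a good, because $1$ is an even multiple of $u$. As the graph is a forest, the pairs link the odd edges into paths. List the odd edges as $e_1,\dots,e_N$, one path after another, so that paired edges are consecutive.

If an odd edge $e$ is unpaired at its slot $\sigma$, then $x(\sigma)-q_\sigma$ is an odd multiple of $u$. Let $\gamma_e\in\{-1,1\}$ be its sign. Then
\begin{equation}\label{eq:linear}
|x(\sigma)-q_\sigma+ut|=|x(\sigma)-q_\sigma|+u\gamma_et\qquad\text{for }t\in[-1,1].
\end{equation}
For all other odd edges put $\gamma_e=0$.

Apply Lemma~\ref{lem:necklace} with $p=d+1$, where bead $h$ belongs to the agent of $e_h$ and carries the vector $(-1)^h(w_{e_h},\gamma_{e_h})$. Put $t_{e_h}=(-1)^hs_h$, and regard $Z$ as a set of edges. Summing over the odd edges of any one agent gives
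\begin{equation}\label{eq:zero}
\sum_et_ew_e=0,\qquad\sum_et_e\gamma_e=0 .
\end{equation}
Two paired edges outside $Z$ have opposite values $t_e=\pm1$. Every odd edge lies in exactly one pair at a good. Hence we can change $t$ on $Z$ alone to obtain $t'\in\{-1,1\}^N$ in which any two edges paired at a good have opposite signs. Add $ut'_e$ to each odd edge $e$. The new values are nonnegative multiples of $2u$, and the sums at the goods are unchanged.

Fix an agent $i$. By~\eqref{eq:zero}, $W_i$ changes by $u\sum_e(t'_e-t_e)w_e$. This sum has at most $d+1$ nonzero terms, each of norm at most $2\delta$. By~\eqref{eq:linear}, \eqref{eq:zero} and the triangle inequality, $V_i$ increases by at most
\[
u\sum_e(t'_e-t_e)\gamma_e+u\sum_{\{e,e'\}\text{ paired at a slot of }i}|t'_e+t'_{e'}| .
\]
Every term is at most $2$. A nonzero term of the first sum comes from an edge of $Z$ that is unpaired at its slot. A nonzero term of the second comes from a pair that meets $Z$. So there are at most $d+1$ nonzero terms altogether, which proves~\eqref{eq:step}.

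\medskip\noindent\emph{Step 3: restoring the class counts.}
Repeat Step 2 until $x$ is integral. The values of $u$ sum to less than $1$. We obtain an allocation in which $W_i$ has changed by at most $(2d+3)\delta$ and $V_i\le4d+3$. In particular, the class counts of agent $i$ differ from the required ones by at most $4d+3$ in total.

In each class the total surplus equals the total deficit, so we move goods from agents with a surplus to agents with a deficit. Agent $i$ takes part in at most $4d+3$ moves, and each changes $W_i$ by at most $\delta$. The total change of $W_i$ is at most $(6d+6)\delta$.
\end{proof}

For general norms the factor must be linear in $d$. Take $d$ classes, each consisting of the zero vector and a different coordinate unit vector, and divide every good equally between two agents. Every allocation with these class counts has error $d/2$ in the $\ell_1$-norm.

\subsection{Approximation Performance of \textsc{Rounding}}

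\begin{lemma}\label{lem:rounding}
For every slot solution $x$, system~\eqref{eq:ilp} is feasible, and \textsc{Rounding} returns an allocation $\pi$ with $\norm{a(\pi_i)-a(x_i)}\le6\ve$ for all $i$.
\end{lemma}

\begin{proof}
Since $\hat x$ is integral outside $R$, its restriction to $R$ is a slot solution for the goods in $R$. Apply Theorem~\ref{thm:round} with $\delta=1/N_0$. It gives a partition $(R_i)$ of $R$ with $|R_i|=\hat x_i(R)\le B_2$ and $\norm{a(R_i)-b_i}\le\ve$.

Replacing at most $B_2$ vectors by those of their $N_2$-cells changes their sum by at most $\ve$. Also $\norm{b_i-\tau_i}\le\ve$. So the cell counts of $R_i$ form a configuration for $\tau_i$, and~\eqref{eq:ilp} is feasible.

Conversely, the same two estimates show that any set realizing a configuration for $\tau_i$ has its sum within $5\ve$ of $b_i$. Thus $\norm{a(\pi_i)-a(\hat x_i)}\le5\ve$, and Lemma~\ref{lem:reduce} adds at most $\ve$.
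\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run \textsc{Relaxation} and \textsc{Rounding} with $\ve'=1/\lceil8/\ve\rceil$ in place of $\ve$. By Lemma~\ref{lem:relax}, a report that $\OPT=+\infty$ is correct. Otherwise the costs $\varphi_i(z_i)$ are finite and sum to at most $\OPT$. Lemmas~\ref{lem:relax} and~\ref{lem:rounding} give $\norm{a(\pi_i)-z_i}\le8\ve'\le\ve$ in the scaled instance. Proposition~\ref{prop:time} gives the running time.
\end{proof}

\section{Applications and Hardness}\label{sec:cons}

\subsection{Additive Schemes for Allocation and Scheduling}

\begin{proof}[Proof of Theorem~\ref{thm:appl}]
Scale so that $v_{\max}=1$, or $a_{\max}=1$ in (c). It suffices to achieve error $O(d\ve)$. Let $k(i)$ be the type of agent $i$, and let $a_j$ list the values of good $j$ to the $d$ types. To \emph{require} linear inequalities for an agent means to use the cost function that is $0$ where they hold and $+\infty$ elsewhere. In (a)--(c) we apply Theorem~\ref{thm:main} for all choices of the parameters in $\ve\Z\cap[-m-1,m+1]$, and keep the best allocation. In every case $\kappa\le d$.

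(a) Require $z_{k(i)}\ge\tau$ for agent $i$. For some $\tau\ge\OPT-\ve$, an optimal allocation meets the requirements. The output for this $\tau$ has minimum value at least $\OPT-2\ve$.

(b) Use parameters $\theta_1,\dots,\theta_d$ and $\eta$. For agent $i$, require $z_{k(i)}\ge\theta_{k(i)}$, and $z_k\le\theta_k+\eta$ for all $k$. In an optimal allocation, let $\theta_k$ be the least value of an agent of type $k$, rounded down to a multiple of $\ve$. This allocation meets the requirements for some $\eta\le\OPT+2\ve$. The corresponding output has envy at most $\eta+2\ve\le\OPT+4\ve$.

(c) Require $z_k\le\tau$ for all $k$, and argue as in (a).

(d) We use a concave piecewise linear function $\psi$ with
\[
\ln(y+\ve/4)\le\psi(y)\le\ln(y+\ve/2)\qquad\text{for }0\le y\le m .
\]
The two bounds differ by at least $\ve/(4m+4)$, and the second derivative of the lower one is at most $16/\ve^2$ in absolute value. So we may take the minimum of $(m/\ve)^{O(1)}$ equally spaced tangents to the lower bound, each rounded slightly upward to a rational line. Let $\varphi_i(z)=-\psi(z_{k(i)})$ on the domain $0\le z_{k(i)}\le m$, and apply Theorem~\ref{thm:main} with $\ve/2$. For a Nash-optimal allocation $\pi^*$,
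\[
\sum_i\ln(v_i(\pi_i)+\ve)\ge-\sum_i\varphi_i(z_i)\ge\sum_i\psi(v_i(\pi^*_i))\ge\sum_i\ln(v_i(\pi^*_i)+\ve/4),
\]
which implies the claim.

(e) Let $\mu=v_i(\calg)/n$. The agents of one type receive a total value of at most $n\mu$. By the AM--GM inequality, every allocation therefore has $f\le d\mu$.

If $\mu\le2$, then $\OPT\le2d$. In this case we use the scheme of Nguyen and Elbassioni~\cite[Theorem 9]{NE}. For fixed $d$ and $\ve$, it finds an allocation with $f\ge(1-\ve)\OPT$ in polynomial time. Its error is at most $2d\ve$.

Let $\mu>2$. An allocation with envy at most $1$ gives every agent at least $\mu-1>\mu/2$. Such an allocation exists~\cite{LMMS}, so $\OPT>0$. A Nash-optimal allocation is then envy-free up to one good~\cite{CKMPSW}, so it too gives every agent at least $\mu/2$. We may thus run (d) with the domain $\mu/2\le z_{k(i)}\le m$. The output satisfies $v_i(\pi_i)\ge\mu/4$ for all $i$, and hence
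\[
\OPT\le\Bigl(\prod_i(v_i(\pi_i)+\ve)\Bigr)^{1/n}\le\Bigl(1+\frac{4\ve}{\mu}\Bigr)f(\pi)\le f(\pi)+4d\ve .\qedhere
\]
\end{proof}

\subsection{Limits of Additive Approximation}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(a) It is NP-hard to decide whether a cubic graph on $\{1,\dots,n\}$ has an independent set of size $k$~\cite{GJ}. The vertices are the agents. Put $N=n^4$ and $T=3N+1$. For each edge $\{p,q\}$, create $N$ goods whose value to agent $i$ is
\[
1+\frac{1-(i-p)^2(i-q)^2}{3N}.
\]
This is $1+1/(3N)$ for the two endpoints and lies in $[0,1]$ for all other agents. Add goods of value $1$ to everyone until there are $nT-k$ goods. Every column of $(v_{ij})$ is a polynomial in $i$ of degree at most four, so the rank is at most five.

Suppose that there is an independent set of size $k$. Give each of its vertices the $3N=T-1$ goods of its three edges, which are worth $T$ to it. Give every remaining edge good to an endpoint of its edge. Then fill the bundles of the other $n-k$ agents up to $T$ goods with the added goods. This shows $\OPT\ge T$.

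Conversely, suppose that every agent receives more than $T-1/6$. The value of a bundle exceeds its size by at most $1$, so every bundle has at least $T-1$ goods. Hence at least $k$ bundles have exactly $T-1$ goods. An agent with such a bundle holds more than $5N/2$ goods of its own edges. Two adjacent vertices are incident to only five edges, so these agents form an independent set. Since $v_{\max}/7<1/6$, the assumed algorithm would decide the instance.

(b) We may take $C$ to be a positive integer. By the strong NP-hardness of \textsc{3-Partition}~\cite{GJ}, it is NP-hard to decide whether positive integers smaller than $B$ with sum $qB$ can be split into $q$ sets of sum $B$, where $B$ is polynomially bounded. Create one good for each integer, and $q$ agents who value it at that integer. Put $L=4CqB^2$. Create $qL^2$ further goods, and $q$ further agents who value each of them at $B$. All other values are zero, so $v_{\max}=B$.

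If the split exists, then $\OPT=BL$. Otherwise, the product of the values of the first $q$ agents is at most $B^{q-2}(B-1)(B+1)$. This is the largest product of $q$ nonnegative integers that have sum $qB$ and are not all equal. Hence
\[
\OPT\le BL\,(1-B^{-2})^{1/(2q)}\le BL-\frac{L}{2qB}=BL-2Cv_{\max}.
\]
The assumed algorithm would distinguish the two cases.
\end{proof}

Finally, consider the instance in (a). Choose a square submatrix of $(v_{ij})$ whose order is the rank and whose determinant has the largest absolute value. By Cramer's rule, every valuation is a combination of the at most five corresponding valuations, with coefficients in $[-1,1]$. Take these valuations as the coordinates of $a_j$. Each condition $v_i(\pi_i)\ge T$ becomes a half-space in $\R^5$, and an error of $v_{\max}/35$ in the maximum norm changes each value by at most $v_{\max}/7$. Thus, for unrestricted $\kappa$, achieving the guarantee of Theorem~\ref{thm:main} is NP-hard already for $d=5$ and $\ve=1/35$.

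\end{document}
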